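# OPTIMAL VALUE FUNCTIONS OF ROBUST LINEAR PROGRAMS UNDER GROWING UNCERTAINTY: A COMPLETE CHARACTERIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which real functions on $[0,1]$ occur as the optimal value of a robust linear program when the size $\alpha$ of its uncertainty sets varies. For compact spectrahedra inflated by $\alpha I$, the model of Chuong and Tinh, they are exactly the nondecreasing semialgebraic functions. For diagonal matrix inequalities they are exactly the nondecreasing piecewise rational functions. For Euclidean balls of radius $\alpha$, a nondecreasing semialgebraic function $f$ occurs if and only if, for small $\alpha>0$, it is constant or equals $f(0+)+\kappa\alpha^k+O(\alpha^{k+1})$ with $\kappa>0$ and $k$ a positive integer. In each class we identify the functions that can be obtained under the Slater condition, under boundedness of the solution set, and under both. We also show that a finite optimal value function of a program in $n$ variables is locally Lipschitz outside at most $2n-1$ points of $(0,1)$, and that this bound is attained.

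**Key words.** Robust linear program, price of robustness, optimal value function, spectrahedron, semialgebraic function.

**AMS subject classifications.** 90C31, 90C17, 90C34, 14P10

## 1. Introduction

A user of robust optimization must decide how large the uncertainty sets should be. This is often done by inspecting the optimal cost as a function of their size, a curve known as the *price of robustness* [5]. Stability theory gives conditions under which the curve is continuous or Lipschitz [9, 10]. We ask the converse question: *which curves can occur?*

We use the model of Chuong and Tinh [10]. For $j=1,\dots,q$, consider affine maps
$$\mathcal A_j(u):=a_j^0+\sum_{i=1}^{s_j}u^ia_j^i\in\mathbb R^n,\qquad \mathcal B_j(u):=b_j^0+\sum_{i=1}^{s_j}u^ib_j^i\in\mathbb R$$
and uncertainty sets
$$U_j^\alpha:=\Big\{u\in\mathbb R^{s_j}\ \Big|\ A_j^0+\sum_{i=1}^{s_j}u^iA_j^i+\alpha I\succeq0\Big\},\qquad\alpha\ge0, \tag{1.1}$$
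where the matrices $A_j^i$ are symmetric. We assume that each $U_j^0$ is nonempty and compact. Then so is each $U_j^\alpha$, since the recession cone does not depend on $\alpha$. In [10] all $s_j$ are equal, which can be arranged by adding unused coordinates with blocks $\operatorname{diag}(u,-u)$.

By a *program* we mean the family
$$v(\alpha):=\inf_{x\in\mathbb R^n}\{c^\top x\mid \mathcal A_j(u)^\top x\le\mathcal B_j(u)\ \ \forall u\in U_j^\alpha,\ j=1,\dots,q\}, \tag{RP$_\alpha$}$$
in which only $\alpha$ varies. Its feasible set is $C(\alpha)$ and its solution set is $S(\alpha)$. If $v$ is finite on $[0,1]$, we call $v:[0,1]\to\mathbb R$ the *value curve* of the program. The two hypotheses used in [10] take the following form on this interval.

- **(Bd)** $S(0)$ is nonempty and bounded.
- **(Sl)** The Slater condition holds at $\alpha=1$: some $\widehat x$ satisfies all constraints of (RP$_1$) strictly.

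Our answer involves three conditions on a nondecreasing function $f:[0,1]\to\mathbb R$. Throughout, asymptotic notation refers to $t\downarrow0$.

- **(b)** $f$ is left-continuous on $(0,1]$, and $f(a+t)-f(a+)=O(t)$ for every $a\in(0,1)$.
- **(s)** $f$ is right-continuous on $[0,1)$, and $f(a-)-f(a-t)=O(t)$ for every $a\in(0,1]$.
- **(o)** Either $f$ is constant on some $(0,\varepsilon)$, or $f(t)=f(0+)+\kappa t^k+O(t^{k+1})$ for some $\kappa>0$ and some integer $k\ge1$.

The main result, Theorem 4.6, is the following classification.

| Uncertainty sets | The value curves are exactly the |
|---|---|
| all spectrahedra (1.1) | nondecreasing semialgebraic functions |
| all $A_j^0=0$, or just discs of radius $\alpha$ | nondecreasing semialgebraic functions with (o) |
| all $A_j^i$ diagonal, or just intervals $[-\alpha,\alpha]$ | nondecreasing piecewise rational functions |

In each row, the program can be chosen to satisfy (Bd), (Sl) or both if and only if the function satisfies (b), (s) or both, respectively. For instance, ellipsoidal uncertainty produces $\alpha+\alpha^{5/2}$ and $\max\{0,\alpha-\frac12\}^{3/2}$, but it produces neither $\alpha^{3/2}$ nor $\alpha+\alpha^{3/2}$.

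The classification places no limit on the number of variables. For a given number $n$, we prove that a value curve fails to be locally Lipschitz at no more than $2n-1$ points of $(0,1)$. The bound becomes $n$ under (Bd) and $n-1$ under (Sl). All three bounds are sharp.

**Relationships to earlier work.** Under (Bd) and the Slater condition at $\alpha=0$, Chuong and Tinh [10, Section 4] prove continuity at $\alpha=0$ and a one-sided "order-Lipschitz" estimate for perturbations of all the data. When only $\alpha$ moves, that estimate follows from monotonicity, so it leaves the shape of $v$ open. Chan and Mar [9] prove Lipschitz continuity with respect to the Hausdorff distance between uncertainty sets, assuming a Slater condition and a nonempty bounded solution set. The case of Theorem 3.2 in which both (Bd) and (Sl) hold is essentially theirs.

The cost of small uncertainty is estimated in [3, 17]. For dilated compact convex sets, Pang [13, Corollary 2.4] obtains $v(t)=v(0)+\widetilde vt+o(t)$ under assumptions that include a constraint qualification and a unique nominal solution. For convex bodies with the origin in their interior, Theorem 3.4 needs only finiteness of $v$. It finds the leading order even when the linear term vanishes, and its remainder is smaller by a full power of $t$.

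It is classical that a linear program with a parametric constraint matrix has a piecewise rational value [11, 18]; see [8] for recent work. This gives one inclusion in the last row of the table. The closest converse results that we know concern piecewise affine solution maps [12] and value functions of polynomial bilevel programs, which include all semialgebraic functions [7, Theorem 2.12]. Those constructions let the parameter enter the data freely. In (RP$_\alpha$) it can only tighten constraints, and it tightens every nonlinear constraint at once. Our construction starts from Scheiderer's theorem on planar convex sets [15] and compensates exactly for this tightening.

Section 2 collects the tools. Section 3 proves the necessary conditions and the sharp bounds. Section 4 constructs programs with prescribed value curves, and Section 5 concludes.

## 2. Preliminary and Auxiliary Results

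The norm $\|\cdot\|$ is Euclidean, $\mathbb B$ is its closed unit ball, and $r_+:=\max\{r,0\}$. A function is *piecewise rational* if its domain splits into finitely many points and open intervals, and it is rational on each of the intervals.

We use the Tarski–Seidenberg theorem [6], which shows that every value curve is semialgebraic. We also use the Newton–Puiseux theorem: a semialgebraic function of small $t>0$ is a convergent Laurent series in some $t^{1/m}$, with finitely many negative powers. In particular, if it is $O(t)$ and is extended by $0$ at $t=0$, then on some $[0,\varepsilon]$ it is Lipschitz and either convex or concave.

Define affine maps $z_j,y_j$ and convex functions $g_j(\alpha,\cdot)$ by
$$\mathcal A_j(u)^\top x-\mathcal B_j(u)=z_j(x)+u^\top y_j(x),\qquad g_j(\alpha,x):=z_j(x)+\max_{u\in U_j^\alpha}u^\top y_j(x).$$
Thus $C(\alpha)=\{x\mid g_j(\alpha,x)\le0\ \forall j\}$. These sets decrease as $\alpha$ grows, so $v$ is nondecreasing.

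**Lemma 2.1.** *Each $g_j(\cdot,x)$ is continuous on $[0,2]$. There are $\sigma,\Delta>0$ such that, for $0\le\alpha<\beta\le2$, one has $U_j^\alpha+\sigma(\beta-\alpha)\mathbb B\subset U_j^\beta$ and*
$$g_j(\beta,x)\ge g_j(\alpha,x)+\sigma(\beta-\alpha)\|y_j(x)\|, \tag{2.1}$$
$$g_j(\beta,x)\le g_j(\alpha,x)+\Delta\,\frac{\beta-\alpha}{\alpha}\,\|y_j(x)\|\quad\text{if }\alpha>0. \tag{2.2}$$

*Proof.* Choose $\sigma$ so that $\sum_iu^iA_j^i\succeq-I$ whenever $\|u\|\le\sigma$. This gives the inclusion and (2.1).

The set $\{(\alpha,u)\mid u\in U_j^\alpha\}$ is convex, so $g_j(\cdot,x)$ is concave. Its slope on $[\alpha,\beta]$ is therefore at most its slope on $[0,\alpha]$. This gives (2.2) with $\Delta:=\max_j\operatorname{diam}U_j^2$, and hence continuity on $(0,2]$. Continuity at $0$ holds because the compact sets $U_j^\alpha$ decrease to $U_j^0$. □

Let $D(\alpha)$ be the set of $(\lambda,u)=(\lambda_j,u_j)_{j\le q}$ with
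$$\lambda_j\ge0,\qquad u_j\in U_j^\alpha,\qquad c+\sum_j\lambda_j\mathcal A_j(u_j)=0.$$
Put $\omega(\lambda,u):=-\sum_j\lambda_j\mathcal B_j(u_j)$ and $d(\alpha):=\sup_{D(\alpha)}\omega$. This is the optimistic dual of [2]. In the variables $(\lambda_j,\lambda_ju_j)$ it is the convex problem (SDP$_p$) of [10], and we average dual points in these variables. For $(\lambda,u)\in D(\alpha)$ and every $x$,
$$c^\top x-\omega(\lambda,u)=-\sum_j\lambda_j\big(z_j(x)+u_j^\top y_j(x)\big). \tag{2.3}$$
In particular $d(\alpha)\le v(\alpha)$.

**Lemma 2.2.** *If $0\le\alpha<\beta\le2$ and $v(\alpha),v(\beta)$ are finite, then some $(\lambda,u)\in D(\beta)$ satisfies $\omega(\lambda,u)\ge v(\alpha)$. The same holds for arbitrary nonempty compact convex uncertainty sets with $U_j^\alpha\subset\operatorname{int}U_j^\beta$.*

*Proof.* Choose polytopes $P_j$ with $U_j^\alpha\subset P_j\subset U_j^\beta$. The linear program with one constraint for each vertex of each $P_j$ has its value in $[v(\alpha),v(\beta)]$. Take an optimal solution of its dual. Let $\lambda_j$ be the sum of the multipliers belonging to $P_j$, and let $u_j$ be the corresponding weighted mean of the vertices. If $\lambda_j=0$, take any $u_j\in P_j$. □

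The next fact is known [11, 18]. We include its proof for the degree bound.

**Lemma 2.3.** *Consider a linear program in $n$ variables with a fixed objective and constraint data affine in $\alpha$. On an interval where its value is finite, the value is piecewise rational, with numerators and denominators of degree at most $n$.*

*Proof.* The optimal set contains a minimal face of the feasible polyhedron. Hence some optimal point is obtained by setting certain variables to zero and solving a nonsingular square subsystem. By Cramer's rule, the value agrees at each $\alpha$ with one of finitely many rational functions of the stated degrees. The sets of agreement are semialgebraic, so they are finite unions of points and intervals. □

Let $\mathcal L:=\{(y,\ell)\in\mathbb R^2\times\mathbb R\mid\|y\|\le\ell\}$. A *lift* of $K\subset\mathbb R^2$ is a description $K=\pi(Q)$, where
$$Q=\{w\in\mathbb R^l\mid\Psi_i(w)\in\mathcal L,\ i=1,\dots,m\}$$
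and the maps $\pi,\Psi_i$ are affine. Linear inequalities are constraints of this form with $y=0$. Scheiderer [15, Theorem 0.1] proved that *every closed convex semialgebraic subset of $\mathbb R^2$ has a lift*. We need a normalized version.

**Lemma 2.4.** *Every nonempty compact convex semialgebraic set $K\subset\mathbb R^2$ has a lift with $Q$ compact and with a point $\widehat w$ such that $\Psi_i(\widehat w)\in\operatorname{int}\mathcal L$ for all $i$.*

*Proof.* Take a lift with $l$ minimal. Then $Q$ has an interior point $\widehat w$. Suppose that $\Psi_i(\widehat w)$ is on the boundary of $\mathcal L$. The smallest face containing it is $\{0\}$ or a ray. This face contains $\Psi_i(Q)$, so its span contains $\Psi_i(\mathbb R^l)$. The constraint can therefore be deleted, or replaced by a linear inequality that is strict at $\widehat w$. Thus we may assume strict feasibility.

Suppose that $Q$ has a recession direction $e\ne0$. Since $K$ is bounded, $\pi$ is constant along $e$. Let $e_i\in\mathcal L$ be the image of $e$ under the linear part of $\Psi_i$. The set $\mathcal L_i:=\operatorname{cl}(\mathcal L+\mathbb Re_i)$ is $\mathcal L$, a half-space or $\mathbb R^3$. Put
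$$Q':=\{w\mid\Psi_i(w)\in\mathcal L_i\ \forall i\}\supset Q.$$
Let $w\in Q'$ and $w':=(1-\varepsilon)w+\varepsilon\widehat w$ with $0<\varepsilon<1$. Then $\Psi_i(w')\in\operatorname{int}\mathcal L_i\subset\mathcal L+\mathbb Re_i$, so $w'+re\in Q$ for large $r$. Hence $\pi(w')\in K$, and letting $\varepsilon\downarrow0$ gives $\pi(w)\in K$.

Since $Q'$ is invariant along $e$, the set $Q'\cap e^\perp$ gives a lift of smaller dimension. This contradiction shows that $Q$ is bounded. □

## 3. Singular radii and asymptotics of the optimal value function

This section establishes the restrictions on value curves. Their singularities at positive radii are governed by two index sets:
$$E(\alpha):=\{j\mid z_j\text{ and }y_j\text{ vanish on }C(\alpha)\},$$
$$J(\alpha):=\{j\mid\lambda_j>0\text{ for some }(\lambda,u)\in D(\alpha)\}.$$
Both sets increase with $\alpha$, so each changes only finitely often.

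**Lemma 3.1.** *Let $0<a_0<a_1<b_1<b_0\le2$, and let $v$ be finite on $[0,b_0]$. If $E(\alpha)=E(b_0)$ and $J(\alpha)=J(a_0)$ for all $\alpha\in(a_1,b_1)$, then $v$ is Lipschitz on $(a_1,b_1)$.*

*Proof.* Write $E:=E(b_0)$ and $J:=J(a_0)$. For $j\notin E$ there is $x\in C(b_0)$ with $(z_j(x),y_j(x))\ne0$. This point satisfies $g_j(b_1,x)<0$. Indeed, if $y_j(x)\ne0$ we use (2.1), and otherwise $g_j(b_1,x)=z_j(x)<0$. By averaging, we find $\widehat x\in C(b_0)$ and $\eta>0$ with
$$g_j(b_1,\widehat x)\le-\eta\quad\text{for all }j\notin E.$$
By Lemma 2.2, $D(a_0)\neq\emptyset$. Averaging again gives $(\widehat\lambda,\widehat u)\in D(a_0)$ with $\widehat\lambda_j>0$ for all $j\in J$.

Let $a_1<\alpha<\beta<b_1$, and let $x\in C(\alpha)$ satisfy $c^\top x\le v(\alpha)+1$. By (2.1) and (2.3),
$$\sigma(a_1-a_0)\sum_j\widehat\lambda_j\|y_j(x)\|\le-\sum_j\widehat\lambda_jg_j(a_0,x)\le v(b_0)+1-\omega(\widehat\lambda,\widehat u).$$
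Thus $y_j(x)$ is uniformly bounded for $j\in J$. By (2.2), there is $L_1>0$, independent of $\alpha,\beta,x$, such that
$$g_j(\beta,x)\le\delta:=L_1(\beta-\alpha)\quad\text{for all }j\in J.$$

Put $x':=(\eta x+\delta\widehat x)/(\eta+\delta)$. Convexity gives $g_j(\beta,x')\le0$ for $j\in J\setminus E$. The same holds for $j\in E$, because $z_j$ and $y_j$ vanish at $x$ and at $\widehat x$. All multipliers in $D(\beta)$ are supported in $J$, so (2.3) yields
$$d(\beta)\le c^\top x'\le c^\top x+\frac\delta\eta\big(c^\top\widehat x-v(0)\big).$$
Hence $d(\beta)\le v(\alpha)+L(\beta-\alpha)$ with a uniform constant $L$. By Lemma 2.2, $v(\beta)\le d(\beta')$ for $\beta'\in(\beta,b_1)$. Applying the estimate to $\beta'$ and letting $\beta'\downarrow\beta$ completes the proof. □

**Theorem 3.2. (Number and type of singular radii)** *Let $v$ be the value curve of a program in $n\ge1$ variables. Let $\Sigma$ be the set of points of $(0,1)$ at which $v$ is not locally Lipschitz.*

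(i) *One has $|\Sigma|\le2n-1$, and $d=v$ on $(0,1)\setminus\Sigma$.*

(ii) *Under (Bd), $|\Sigma|\le n$ and $v$ satisfies (b).*

(iii) *Under (Sl), $|\Sigma|\le n-1$ and $v$ satisfies (s).*

(iv) *Under (Bd) and (Sl), $\Sigma=\emptyset$.*

*Proof.* Lemma 2.2 gives $v(\alpha-)\le d(\alpha)\le v(\alpha)$, so $d=v$ on $(0,1)\setminus\Sigma$. If $c=0$, then $v=0$ and the other assertions are trivial. Let $c\ne0$. By Lemma 3.1, at each point of $\Sigma$ at least one of $E,J$ fails to be locally constant.

(i) Let $H(\alpha)\supset C(\alpha)$ be the common zero set of the maps $z_j,y_j$ with $j\in E(\alpha)$. It is a nonempty affine subspace, and $E(\alpha)$ consists exactly of those $j$ for which $z_j,y_j$ vanish on it. Distinct values of $E$ therefore give strictly nested affine subspaces. So $E$ takes at most $n+1$ values, and fails to be locally constant at no more than $n$ points.

Next, let $V(\alpha)$ be the span of all $a_j^i$ with $j\in J(\alpha)$ and $0\le i\le s_j$. For $\alpha>0$ it contains $c$. We claim that, if $J$ is constant near $\alpha\in(0,1)$, then
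$$J(\alpha)=\{k\mid a_k^i\in V(\alpha)\text{ for all }i\}. \tag{3.1}$$
Take $\alpha'\in(0,\alpha)$ with $J(\alpha')=J(\alpha)$, and take $(\widehat\lambda,\widehat u)\in D(\alpha')$ with support $J(\alpha)$. Since $\widehat u_j\in\operatorname{int}U_j^\alpha$, the sums
$$\sum_{j\in J(\alpha)}\lambda_j\mathcal A_j(u_j),\qquad\lambda_j\ge0,\ u_j\in U_j^\alpha,$$
cover a neighborhood of $-c$ in $V(\alpha)$. If $k$ belongs to the right side of (3.1) and $u_k\in U_k^\alpha$, then $-c-\varepsilon\mathcal A_k(u_k)$ is such a sum for small $\varepsilon>0$. Hence $k\in J(\alpha)$, which proves (3.1).

Consequently $\dim V$ increases strictly across each point at which $J$ is not locally constant. As $1\le\dim V\le n$, there are at most $n-1$ such points. This proves (i).

(ii) Under (Bd), the sets $\{x\in C(0)\mid c^\top x\le r\}$ are compact. Moreover, no $w\ne0$ satisfies $c^\top w\le0$ and $\mathcal A_j(u)^\top w\le0$ for all $j$ and $u\in U_j^0$. By separation, $-c$ is interior to the convex cone generated by these vectors $\mathcal A_j(u)$. Thus $-c-\varepsilon\sum_j\mathcal A_j(u_j)$ lies in that cone for fixed $u_j\in U_j^0$ and small $\varepsilon>0$. It follows that $J\equiv\{1,\dots,q\}$, and so $|\Sigma|\le n$.

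Given $a\in(0,1)$, choose $b_0\in(a,1)$ with $E$ constant on $(a,b_0]$. Lemma 3.1 with $a_1=a$ gives $v(a+t)-v(a+)=O(t)$.

For $a\in(0,1]$, the sets $\{x\in C(\alpha)\mid c^\top x\le v(a-)\}$ with $\alpha<a$ are nonempty, compact and nested. A common point lies in $C(a)$ by Lemma 2.1. Hence $v(a)=v(a-)$.

(iii) By Lemma 2.1, the Slater point $\widehat x$ is still strictly feasible at some $b_0\in(1,2]$. Thus $v$ is finite and $E\equiv\emptyset$ on $[0,b_0]$, and so $|\Sigma|\le n-1$.

Given $a\in(0,1]$, choose $a_0\in(0,a)$ with $J$ constant on $[a_0,a)$. Lemma 3.1 with $b_1=a$ gives $v(a-)-v(a-t)=O(t)$.

If $a\in[0,1)$, $x\in C(a)$ and $0<\varepsilon<1$, then $(1-\varepsilon)x+\varepsilon\widehat x$ is strictly feasible at $a$. It is therefore feasible slightly beyond $a$. Hence $v(a+)=v(a)$.

(iv) Both $E$ and $J$ are constant. □

**Example 3.3. (Sharpness of the three bounds)** Fix $0<a_1<a_1'<\dots<a_{n-1}<a_{n-1}'<a_n<1$. In the $n$ variables $x_1,\dots,x_{n-1},\tau$, minimize $\tau$ subject to
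$$x_i\ge0\ \ (i<n),\qquad\sum_{i<n}\max\{0,\ 2-x_i,\ 1+\alpha|x_i|-a_ix_i\}\le\tau, \tag{3.2}$$
$$\alpha|x_i|\le a_i'x_i\ \ (i<n),\qquad\alpha|2n-\tau|\le a_n(2n-\tau). \tag{3.3}$$
Expanding the maxima gives finitely many robust constraints with boxes $[-\alpha,\alpha]^{s_j}$. The least feasible value of the $i$th summand is $0$ for $\alpha<a_i$. It is $2-1/(1+\alpha-a_i)$ on $[a_i,a_i']$, and it is $2$ for $\alpha>a_i'$. For $\alpha>a_n$ the last constraint forces $\tau=2n$. Thus $v$ has $2n-1$ jumps.

Deleting (3.3) gives a program with (Sl) and $n-1$ jumps. Minimizing $-\sum_{i\le n}x_i$ subject to $0\le x_i\le1$ and $\alpha|x_i|\le a_ix_i$ gives a program with (Bd) and $n$ jumps.

We turn to the origin. If $A_j^0=0$, then $U_j^\alpha=\alpha U_j^1$ and $0\in\operatorname{int}U_j^1$. The next theorem applies to all dilations of this kind, including those of sets that are not semialgebraic.

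**Theorem 3.4. (Integer order of the price of robustness)** *Let $K_1,\dots,K_q$ be compact convex sets with $0\in\operatorname{int}K_j$. Replace $U_j^\alpha$ by $\alpha K_j$ in (RP$_\alpha$), and assume that $v$ is finite on $[0,1]$. Then either $v$ is constant on some $(0,\varepsilon)$, or*
$$v(t)=v(0+)+\kappa t^k+O(t^{k+1})\qquad\text{with }\kappa>0,\ k\in\{1,\dots,n\}.$$
*The alternative that holds, the limit $v(0+)$ and the order $k$ do not depend on the sets $K_j$.*

*Proof.* For any tuple $P=(P_j)$ of such sets, let $v_P$ be the corresponding value. If $P_j\subset\gamma P_j'$ for all $j$, then $v_P(t)\le v_{P'}(\gamma t)$. Hence every $v_P$ is finite near $0$, and $w_P(t):=v_P(t)-v(0+)$ tends to $0$.

Suppose that $P$ consists of polytopes. By Lemma 2.3, either $w_P$ vanishes on some $(0,\varepsilon)$, or
$$w_P(t)=\kappa_Pt^k+O(t^{k+1}),\qquad\kappa_P>0,\ 1\le k\le n. \tag{3.4}$$
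In the first case, the comparison above shows that the same is true for every tuple. In the second case, it shows that every tuple has order $k$. Assume the second case, and let $\underline\kappa\le\overline\kappa$ be the lower and upper limits of $w_K(t)/t^k$. We construct an outer and an inner tuple of polytopes with the same leading coefficient.

*Outer polytopes.* Choose $t_i\downarrow0$ and $x_i\in C(t_i)$ with $(c^\top x_i-v(0+))/t_i^k\to\underline\kappa$. Write $y_j(x_i)=\|y_j(x_i)\|e_{ji}$ with unit vectors $e_{ji}$. After passing to a subsequence, $e_{ji}\to e_j$. Take a polytope $P_j^+\supset K_j$ whose support function agrees with that of $K_j$ at $e_j$.

Both support functions are continuous and positive on the unit sphere. Hence, for each $\gamma\in(0,1)$ and all large $i$, the point $x_i$ is feasible for the sets $\gamma t_iP_j^+$. It follows that $\gamma^k\kappa_{P^+}\le\underline\kappa$, and so $\kappa_{P^+}\le\underline\kappa$.

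*Inner polytopes.* Now choose $t_i\downarrow0$ with $w_K(t_i)/t_i^k\to\overline\kappa$. For large $i$, Lemma 2.2 gives a dual point of value at least $v(t_i)$ whose scenarios are $(1+1/i)t_iu_{ji}$, with $u_{ji}\in K_j$. After passing to a subsequence, $u_{ji}\to u_j$. Take a polytope $P_j^-\subset K_j$ with $u_j\in P_j^-$ and $0\in\operatorname{int}P_j^-$.

For each $\gamma>1$ and all large $i$, the scenarios lie in $\gamma t_iP_j^-$. Weak duality gives $v_{P^-}(\gamma t_i)\ge v(t_i)$. It follows that $\gamma^k\kappa_{P^-}\ge\overline\kappa$, and so $\kappa_{P^-}\ge\overline\kappa$.

Since $v_{P^-}\le v\le v_{P^+}$, we obtain
$$\kappa_{P^+}\le\underline\kappa\le\overline\kappa\le\kappa_{P^-}\le\kappa_{P^+}.$$
Thus $w_K$ lies between two functions of the form (3.4) with the same leading term. □

The order $k=n$ is attained by minimizing $x_n$ subject to $\alpha\le x_1$ and $\alpha|x_i|\le x_{i+1}$ for $i<n$.

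## 4. Realization and characterization of the optimal value function

We now show that there are no further restrictions. A *disc program* has constraints
$$z_j(x)+\alpha\|y_j(x)\|\le0$$
with $y_j$ taking values in $\mathbb R^2$. It is the case of (1.1) given by the matrix $\begin{pmatrix}u^1&u^2\\u^2&-u^1\end{pmatrix}$. An *interval program* has scalar $y_j$, and is given by $\operatorname{diag}(u,-u)$. Every interval program can be written as a disc program.

A program is *compact* if $C(0)$ is nonempty and compact, which implies (Bd). A constant $c_0$ can be added to the objective through an extra variable in $[c_0,c_0+1]$. This preserves compactness and the Slater condition.

We first work with penalized problems. A *robust cost* is a finite maximum of functions
$$\ell(x)+\alpha\sum_i\|y_i(x)\|,$$
where the sum is finite, $\ell$ is affine, and the $y_i$ are affine with values in $\mathbb R^2$. Robust costs are closed under sums, maxima and nonnegative multiples.

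Let $T\subset\mathbb R_+$ be a compact interval and $X$ a nonempty polyhedron. We call $F:T\times X\to\mathbb R$ *representable* if
$$F(\alpha,x)=\min\{G(\alpha,x,w)\mid(x,w)\in W\}\quad\text{on }T\times X$$
for a robust cost $G$ and a polyhedron $W$, with minimizers that can be chosen bounded on bounded subsets of $T\times X$. Functions of $\alpha$ alone correspond to a one-point set $X$. A representation is *scalar* if all its maps $y_i$ are scalar. If $X$ is a polytope, then $W$ can be taken to be a polytope.

**Lemma 4.1.** *The following operations preserve representability, and also scalar representability.*

(i) *Nonnegative linear combinations, finite maxima, affine substitutions in $x$, restriction to a smaller polyhedron, and partial minimization with minimizers that are bounded on bounded sets.*

(ii) *For a polytope $X$, passing from $F$ to $zF(\alpha,x/z)$ on $\{(x,z)\mid z\ge0,\ x\in zX\}$, with value $0$ at $z=0$. In particular, passing from $h(\alpha)$ to $h(\alpha)z$ on $z\ge0$.*

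(iii) *Forming $h(\alpha)F(\alpha,x)$ from representable $h\ge0$ and $F\ge0$.*

(iv) *Passing from $h(\alpha)$ on $[0,\varepsilon]$ to $h(\gamma\alpha)$ on $[0,\varepsilon/\gamma]$, or to $h(\alpha-a)$ on $[a,a+\varepsilon]$, where $\gamma,a>0$.*

*Proof.* For (i), give the functions separate auxiliary variables. For (ii), take $W$ to be a polytope, replace it by the cone over $W\times\{1\}$, and multiply all constant terms in $G$ by $z$.

For (iii), take $L\ge\sup_Th$. Then
$$hF=\min_{z\ge0}\,[hz+L(F-z)_+],$$
and the minimum is attained at $z=F$, which is bounded on bounded sets.

In (iv), the first assertion follows from $\gamma\alpha\|y\|=\alpha\|\gamma y\|$. For the second, note that for $\alpha\ge a$,
$$1-\frac a\alpha=\min_{0\le z\le1/a}\big[1-az+(\alpha|z|-1)_+\big].$$
So $(\alpha-a)\|y\|=(1-a/\alpha)\cdot\alpha\|y\|$ is representable by (iii). Apply (i) to the representation of $h$ with $\alpha$ replaced by $\alpha-a$. □

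The next lemma lets us use a prescribed convex function, at the cost of an extra term $N\alpha$. Its proof uses the error bound argument of Robinson [14].

**Lemma 4.2.** *Let $\chi$ be convex, Lipschitz and semialgebraic on a compact interval $X$. There is $N>0$ such that $\alpha(\chi(x)+N)$ is representable on $T\times X$ for every $T$.*

*Proof.* Apply Lemma 2.4 to $K:=\{(x,r)\mid x\in X,\ \chi(x)\le r\le\max_X\chi\}$. Write $\pi=(\pi_1,\pi_2)$ and $\Psi_i=(y_i,\ell_i)$. If $L$ is a Lipschitz constant of $\chi$, then
$$\chi(x)=\min_{w\in Q}\,[\pi_2(w)+L|\pi_1(w)-x|].$$

Let $W\supset Q$ be a box, and put $\nu(w):=\max_i(\|y_i(w)\|-\ell_i(w))_+$. Choose $\eta>0$ with $\|y_i(\widehat w)\|-\ell_i(\widehat w)\le-\eta$ for all $i$. For $w\in W$, the point $(\eta w+\nu(w)\widehat w)/(\eta+\nu(w))$ lies in $Q$. Its distance from $w$ is at most $\nu(w)\operatorname{diam}W/\eta$. Hence, for large $L'$,
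$$\chi(x)=\min_{w\in W}\,[\pi_2(w)+L|\pi_1(w)-x|+L'\nu(w)].$$

Take $M>0$ bounding $|\pi_2|$ and all $|\ell_i|$ on $W$, and put $N:=M+L'M$. Then $\alpha(\chi(x)+N)$ is the minimum over $W$ of the robust cost
$$\alpha|M+\pi_2|+L\alpha|\pi_1-x|+L'\max\Big\{\alpha M,\ \max_i\big(\alpha\|y_i\|+\alpha|M-\ell_i|\big)\Big\}.\qquad\square$$

We next remove the extra term. In the following two propositions, functions of $t$ are defined on some $[0,\varepsilon]$, and any function asserted to be $O(t^\theta)$ with $\theta>0$ is taken to vanish at $0$.

Say that $h$ is *representable at $a\ge0$* if $h(\alpha-a)$ is representable on some $[a,a+\varepsilon']$ with $\varepsilon'>0$. Define
$$\Phi_a:=\{\varphi\mid\delta t+\varphi(t)\text{ is representable at }a\text{ for every }\delta>0\}.$$
This is a convex cone containing all functions representable at $a$. By Lemma 4.1(iv), $\Phi_0\subset\Phi_a$. If $\delta t+\varphi\in\Phi_a$ for arbitrarily small $\delta>0$, then $\varphi\in\Phi_a$.

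**Proposition 4.3. (Local realization of integer orders)** *Every semialgebraic $\varphi=O(t^2)$ belongs to $\Phi_0$. Every semialgebraic $h=\kappa t^k+O(t^{k+1})$, with $\kappa>0$ and an integer $k\ge1$, is representable at each $a\ge0$. If $h$ is rational, the representation can be chosen scalar.*

*Proof.* By Lemma 4.1(iii) and (iv), it suffices to treat $h$ for $k=1$ and $a=0$. The second assertion then follows from the first. Replacing $t$ by $\gamma t$, dividing by $\gamma^\theta$ and letting $\gamma\to\infty$ shows that, for $\theta>1$,
$$Nt\pm t^\theta\text{ is representable at }0\text{ for some }N>0\ \Longrightarrow\ \pm t^\theta\in\Phi_0. \tag{4.1}$$

*Step 1: rational functions.* All representations in this step are scalar. The powers $t^m$ with integer $m\ge1$ are representable. So is
$$2t-t^2=1+\min_{0\le x\le1}\big[t|x|-x+(x+t-1)_+\big],\qquad0\le t\le1.$$
Thus $-t^2\in\Phi_0$ by (4.1). The identity $-t^{m+1}=t^{m-1}(2t-t^2)-2t^m$ gives $-t^m\in\Phi_0$ for all integers $m\ge2$. Hence every polynomial $\kappa t+O(t^2)$ with $\kappa>0$ is representable at $0$.

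Let $h=P/Q$ with polynomials $P=\kappa t+O(t^2)$ and $Q$, where $Q(0)=1$. After multiplying both by $1-Mt$ with large $M$, we have $Q'(0)<0$. Then $P$ and $R:=1-Q$ are representable and nonnegative near $0$. Where $R\le\frac12$,
$$1/Q=\min_{0\le z\le2}\,[z+2(1+Rz-z)_+].$$
So $h=P\cdot(1/Q)$ is representable.

*Step 2: if $\psi=O(t)$ is semialgebraic, then $t\psi(t)+Nt$ is representable at $0$ for some $N>0$.* For $L\ge0$,
$$t\psi+(N+2L)t=[t(\psi+Lt)+Nt]+L(2t-t^2).$$
We may therefore add a positive multiple of $t$ to $\psi$. So assume that, on $[0,\varepsilon]$, the function $\psi$ is nondecreasing, $L$-Lipschitz, and convex or concave.

If $\psi$ is convex, take $N$ from Lemma 4.2 and use
$$t\psi(t)+Nt=\min_{0\le x\le\varepsilon}\big[t(\psi(x)+N)+Lt\,(t-x)_+\big].$$
If $\psi$ is concave, apply Lemma 4.2 to $\chi(x):=\max_{0\le r\le\varepsilon}(\psi(r)-rx)$ on $[0,L]$. Since $\psi$ has a supergradient in $[0,L]$ at each point,
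$$t\psi(t)+Nt=\min_{0\le x\le L}\big[t(\chi(x)+N)+t^2x\big].$$
Both right sides are representable by Lemma 4.1.

*Step 3: semialgebraic functions.* Step 2 and (4.1) give $\pm t^\theta\in\Phi_0$ for every rational $\theta\ge2$. By its Puiseux expansion, $\varphi$ is a finite linear combination of such powers plus $t^2\psi(t)$, with $\psi=O(t)$ semialgebraic. Finally,
$$t^2\psi=t\,(t\psi+Nt)-Nt^2\in\Phi_0,$$
because $t\psi+Nt$ is representable and nonnegative near $0$. □

At a positive radius $a$, the constant part $Na$ of the extra term $N\alpha$ can be subtracted. This is why fractional leading powers become available there.

**Proposition 4.4. (Local realization at a positive radius)** *Let $a>0$, and let $h\sim\kappa t^\theta$ be semialgebraic, with $\kappa,\theta>0$. If $\theta\ge1$, then $h$ is representable at $a$. If $\theta<1$, there is a representable $F$ on some $[a,a+\varepsilon]\times X$ with $h(\alpha-a)=\inf_{X}F(\alpha,\cdot)$.*

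*Proof.* Write $t=\alpha-a$. For rational $p>1$, apply Lemma 4.2 to $x^p$ on $[0,1]$. Then apply Lemma 4.1(ii) with the new variable $y$, and subtract $aNy$. We obtain the representable function
$$H_p(\alpha,x,y):=\alpha x^py^{1-p}+Nty,\qquad0\le x\le y,$$
where $N$ depends only on $p$, and $H_p(\alpha,0,0)=0$.

*Step 1: every semialgebraic $\varphi=o(t)$ belongs to $\Phi_a$.* Put $p':=p/(p-1)$ and $c_p:=(p-1)p^{-p'}$. For each $M>0$ and all small $t$, direct minimization gives
$$\min_{0\le x\le1}\big[H_p(\alpha,x,1)+p(a+1)(Mt-x)_+\big]=Nt+\alpha(Mt)^p,$$
$$\min_{0\le x\le1}\big[H_p(\alpha,x,1)+Mt(1-x)\big]=(N+M)t-c_p\alpha^{1-p'}(Mt)^{p'}.$$
The minimizers are $x=Mt$ and $x=(Mt/(p\alpha))^{1/(p-1)}$, respectively.

Replacing $\alpha$ by $a$ on the right sides changes them by semialgebraic functions that are $O(t^2)$. By Proposition 4.3, the resulting functions still belong to $\Phi_a$. Divide them by $aM^p$ and $c_pa^{1-p'}M^{p'}$, respectively. The coefficients of $t$ then tend to $0$ as $M\to\infty$, so $t^p$ and $-t^{p'}$ belong to $\Phi_a$.

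Thus $\Phi_a$ contains both signs of every rational power greater than $1$. Since $\varphi$ is a finite linear combination of such powers plus a semialgebraic $O(t^2)$ term, the claim follows. It proves the proposition for $\theta=1$, and multiplication by $t^{\theta-1}$ proves it for all integer $\theta$.

*Step 2: noninteger $\theta$.* The number $\theta$ is rational. Write $\theta=k+\delta$ with an integer $k\ge0$ and $0<\delta<1$. Put $p:=1/(1-\delta)$ and
$$e(t):=M\big(h(t)\,t^{-k}\alpha^{\delta-1}\big)^{1/\delta},\qquad e(0):=0.$$
For large $M$, the function $e(t)-Nt$ is asymptotic to a positive multiple of $t$, so it is representable at $a$ by Step 1. With the convention $t^0=1$, the function
$$F:=H_p+(e-Nt)y+(t^k-x)_+=\alpha x^py^{1-p}+ey+(t^k-x)_+$$
is therefore representable on $X:=\{(x,y)\mid0\le x\le y\}$.

For small $t>0$, the minimum of $\alpha x^py^{1-p}+ey$ over $y\ge x$ is attained at $y=((p-1)\alpha/e)^{1-\delta}x$. It equals
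$$p(p-1)^{-\delta}\alpha^{1-\delta}e^\delta x=\Gamma h(t)t^{-k}x,\qquad\Gamma:=p(p-1)^{-\delta}M^\delta.$$
The coefficient of $x$ lies in $(0,1)$ for small $t$. Hence $\min_XF=\Gamma h(t)$, attained at $x=t^k$ and $y=O(t^{\theta-1})$.

At $t=0$ the infimum is $0$. It is attained at $(0,0)$ if $k\ge1$, and is approached with $x=1$, $y\to\infty$ if $k=0$. Dividing $F$ by $\Gamma$ gives the infimum formula. When $\theta>1$ the minimizers are bounded, so $h$ is representable at $a$. □

The last lemma turns representations into programs, exchanges left and right neighborhoods, and cuts off unwanted parts of a curve. Part (iii) uses the homogenization familiar from disjunctive programming [1].

**Lemma 4.5.**

(i) *Let $f=\inf_XF$ on $T$ with $F$ representable, and let $R>0$. Then $f$ is the value on $T$ of a disc program satisfying the Slater condition at $R$. If $f$ itself is representable, the program can also be chosen compact.*

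(ii) *Let a disc program have finite value $h$ on $[r_0,r_1]\subset(0,\infty)$ and satisfy the Slater condition at $r_1$. Then $-h(1/\alpha)$ is the value on $[1/r_1,1/r_0]$ of a compact disc program. If the given program is compact, then $-h(1/\alpha)$ is representable on that interval.*

(iii) *Let a program with value $v:[0,1]\to[-\infty,\infty]$ be compact or satisfy (Sl), and let $m\le M$ be real. Then $\max\{m,\min\{v,M\}\}$ is the value curve of a program using the same uncertainty sets. Compactness and (Sl) are each preserved.*

*Parts (i) and (ii) also hold for scalar representations and interval programs.*

*Proof.* (i) Write $f=\inf_WG$, where $W$ is a polytope if $f$ is representable. After parametrizing its affine hull, we can describe $W$ by inequalities that hold strictly at some point. Minimize $\tau$ over $w\in W$, imposing
$$\alpha\|y_i(w)\|\le\zeta_i,\qquad\ell(w)+\sum_i\zeta_i\le\tau$$
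for each term $\ell+\alpha\sum_i\|y_i\|$ of $G$. Large values of the new variables give a Slater point at $R$. If $W$ is a polytope, add a sufficiently large upper bound on $\tau$. Since $\zeta_i\ge0$, all variables are then bounded.

(ii) Define affine maps $\ell,e$ by
$$c^\top x+\sum_j\big(\lambda_jz_j(x)+\mu_j^\top y_j(x)\big)=\ell(\lambda,\mu)+e(\lambda,\mu)^\top x. \tag{4.2}$$
A strictly feasible conic program with finite value has a solvable dual with the same value [4]. With $\alpha=1/r$, this gives
$$-h(r)=\min\{-\ell(\lambda,\mu)\mid e(\lambda,\mu)=0,\ \alpha\|\mu_j\|\le\lambda_j\ \forall j\}. \tag{4.3}$$
The right side is a disc program in $\alpha$.

Evaluating (4.2) at a Slater point $\widehat x$ gives $h(r_0)\le c^\top\widehat x-\eta\sum_j\lambda_j$ for every minimizer, with a fixed $\eta>0$. So all minimizers, for all $r\in[r_0,r_1]$, lie in one box $W$. Adding the constraint $(\lambda,\mu)\in W$ makes (4.3) compact.

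Suppose that the given program is compact, and let $x$ be optimal at $r$. Then $z_j(x)\le0$ and $\|y_j(x)\|\le\alpha|z_j(x)|$. There is a uniform bound $L$ for $\|x\|_\infty$ and all $|z_j(x)|$. By (4.2), every $(\lambda,\mu)$ satisfies
$$-h(r)\le-\ell(\lambda,\mu)+L\|e(\lambda,\mu)\|_1+L\sum_j(\alpha\|\mu_j\|-\lambda_j)_+.$$
Equality holds at the minimizers of (4.3). The right side is a robust cost, so minimizing it over $W$ gives a representation.

(iii) In the variables $(x,z,\tau)$, minimize $\tau$ subject to
$$\mathcal A_j(u)^\top x\le z\mathcal B_j(u)\quad\forall u\in U_j^\alpha,\ j=1,\dots,q,$$
$$0\le z\le1,\qquad m\le\tau\le M+1,\qquad c^\top x+(1-z)M\le\tau.$$
Consider the pairs $(x,z)$ allowed by the first line and by $0\le z\le1$. They include $(0,0)$, and for $z>0$ they are given by $x\in zC(\alpha)$. If the original program is compact, then $z=0$ forces $x=0$. If it satisfies (Sl), then $C(\alpha)\ne\emptyset$, so the pairs with $z>0$ are dense by convexity.

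In both cases the infimum of $c^\top x+(1-z)M$ over these pairs is $\min\{v(\alpha),M\}$. This gives the stated value. Compactness is clearly inherited. Under (Sl), the point $(\varepsilon\widehat x,\varepsilon,M+\frac12)$ is a Slater point for small $\varepsilon>0$. □

**Theorem 4.6. (Characterization of value curves)** *Let $f:[0,1]\to\mathbb R$.*

(i) *$f$ is the value curve of a program if and only if it is nondecreasing and semialgebraic.*

(ii) *$f$ is the value curve of a program with all $A_j^0=0$ if and only if it is nondecreasing, semialgebraic and satisfies (o). A disc program then suffices.*

(iii) *$f$ is the value curve of a program with all $A_j^i$ diagonal if and only if it is nondecreasing and piecewise rational. An interval program then suffices.*

*In each case, the program can be chosen to satisfy (Bd) if and only if $f$ also satisfies (b). It can be chosen to satisfy (Sl) if and only if $f$ also satisfies (s). It can be chosen to satisfy both if and only if $f$ also satisfies (b) and (s).*

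*Proof.* [$\Longrightarrow$] Value curves are nondecreasing and semialgebraic. Theorem 3.2 gives (b) and (s), and Theorem 3.4 gives (o). If the matrices are diagonal, each $U_j^\alpha$ is a polytope whose right-hand side is affine in $\alpha$. Dualizing the maximum in $g_j$ turns (RP$_\alpha$) into a linear program with constraint data affine in $\alpha$, and Lemma 2.3 applies.

[$\Longleftarrow$] We construct a program of the required type that is compact if $f$ satisfies (b), and satisfies (Sl) if $f$ satisfies (s). Using disjoint sets of variables, we can form nonnegative linear combinations of value curves while preserving these properties.

*Step 1: jumps.* The function $f$ has finitely many jumps. Write
$$f=f_c+\sum_{a\in[0,1)}\big(f(a+)-f(a)\big)\mathbf 1_{(a,1]}+\sum_{a\in(0,1]}\big(f(a)-f(a-)\big)\mathbf 1_{[a,1]},$$
where $f_c$ is continuous and inherits all hypotheses on $f$. We have
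$$\mathbf 1_{(a,1]}(\alpha)=\min\{1-z\mid0\le z\le1,\ \alpha|z|\le az\},$$
$$\mathbf 1_{[a,1]}(\alpha)=\min\{\tau\mid\tau\ge0,\ z\ge0,\ 1+\alpha|z|-az\le\tau\}.$$
The first interval program is compact, and it is not needed under (s). The second satisfies (Sl), and it is not needed under (b). So we may assume that $f$ is continuous.

In Steps 2–4 we realize $f$ on a closed one-sided neighborhood of each point. Neighborhoods on which $f$ is constant need no argument.

*Step 2: to the right of $a\in(0,1)$.* Here $f(a+t)-f(a)\sim\kappa t^\theta$ with $\kappa,\theta>0$. Proposition 4.4 and Lemma 4.5(i) give a disc program satisfying (Sl) whose value is $f$ on some $[a,a+\varepsilon]$. It can be chosen compact if $\theta\ge1$, which holds under (b). In case (iii), Proposition 4.3 gives an interval program with both properties.

*Step 3: to the left of $a\in(0,1]$.* Apply the construction of Step 2 to $h(r):=-f(1/r)$ to the right of $1/a$, taking $R>1/a$ in Lemma 4.5(i). Lemma 4.5(ii) then gives a compact disc program whose value is $f$ on some $[a-\varepsilon,a]$.

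Under (s), the exponent of $h$ at $1/a$ is at least $1$, so the program for $h$ can be chosen compact. Then $f$ is representable on $[a-\varepsilon,a]$, and Lemma 4.5(i) gives a compact program satisfying (Sl). In case (iii), $h$ is locally rational and all these programs are interval programs.

*Step 4: to the right of $0$.* In cases (ii) and (iii), Proposition 4.3 and Lemma 4.5(i) give a compact program of the required type satisfying (Sl).

In case (i), let $f(t)-f(0)\sim\kappa t^\theta$, and choose $m\ge1$ with $2^m\theta\ge1$. We use a chain of square roots, as in Sturm's example for semidefinite error bounds [16]. In the variables $(u,w)\in\mathbb R^2\times\mathbb R^m$, with $w_{m+1}:=0$, let $U^\alpha$ be the set (1.1) defined by the blocks
$$\begin{pmatrix}1+w_1+u^1&u^2\\u^2&1+w_1-u^1\end{pmatrix},\qquad\begin{pmatrix}1&w_i\\w_i&w_{i+1}\end{pmatrix}\quad(i=1,\dots,m).$$
Explicitly, $U^\alpha$ is given by $\|u\|\le1+\alpha+w_1$ and $w_i^2\le(1+\alpha)(w_{i+1}+\alpha)$. It is nonempty and compact. Its projection to $u$ is the disc of radius $\rho(\alpha):=1+\alpha+\rho_1(\alpha)$, where
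$$\rho_{m+1}:=0,\qquad\rho_i:=\sqrt{(1+\alpha)(\rho_{i+1}+\alpha)}.$$

The function $\rho$ is continuous, strictly increasing and semialgebraic, and $\rho(t)-1\sim t^{2^{-m}}$. So $h:=f\circ\rho^{-1}$ satisfies $h(1+t)-h(1)\sim\kappa t^{2^m\theta}$. Proposition 4.4 and Lemma 4.5(i) realize $h$ to the right of $1$ by a compact disc program satisfying the Slater condition at $\rho(1)$. Replace each of its discs by $U^\alpha$, with the constraint data independent of $w$. The new program is compact, satisfies (Sl), and has value $h\circ\rho=f$ near $0$.

*Step 5: gluing.* By compactness, there is a partition $0=a_0<\dots<a_l=1$ such that each $[a_i,a_{i+1}]$ lies in one of the one-sided neighborhoods above. Let $v_i$ be the value of the corresponding program. This program is compact or satisfies (Sl), so Lemma 4.5(iii) realizes
$$f_i:=\max\{f(a_i),\min\{v_i,f(a_{i+1})\}\}$$
with the required properties. Since $v_i$ is nondecreasing, $f_i$ equals $f$ on $[a_i,a_{i+1}]$ and is constant on either side. Therefore
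$$f=f(0)+\sum_{i=0}^{l-1}\big(f_i-f(a_i)\big),$$
which completes the construction. □

**Corollary 4.7. (Value curves under both stability hypotheses)** *The value curves of programs satisfying (Bd) and (Sl) are exactly the continuous nondecreasing semialgebraic functions on $[0,1]$ that are locally Lipschitz on $(0,1]$.*

*Proof.* By Puiseux expansion, a nondecreasing semialgebraic function satisfies (b) and (s) if and only if it is continuous on $[0,1]$ and locally Lipschitz on $(0,1]$. □

**Example 4.8. (The role of each condition)** The functions $\alpha^{3/2}$, $\alpha+\alpha^{3/2}$ and $2\alpha-\alpha^{3/2}$ are value curves of programs with (Bd) and (Sl). By Theorem 3.4, none of them arises by dilating convex bodies about an interior point.

In contrast, $\alpha+\alpha^{5/2}$ and $(\alpha-\frac12)_+^{3/2}$ arise from disc programs with (Bd) and (Sl). The function $(\alpha-\frac12)_+^{1/2}$ arises with (Sl) but never with (Bd). The function $-(\frac12-\alpha)_+^{1/2}$ arises with (Bd) but never with (Sl).

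## 5. Conclusions

We have described all finite optimal value functions on $[0,1]$ of robust linear programs with the uncertainty sets (1.1). In general, monotonicity and semialgebraicity are the only restrictions. Boundedness of the solution set adds exactly condition (b), and the Slater condition adds exactly condition (s). Uncertainty that is dilated from the nominal data adds only the expansion (o) at the origin. The number of variables bounds the number of singular radii sharply, whatever the number of constraints and the sizes of the matrices.

Our construction gives no upper bound on the size of a program realizing a given curve. It would be useful to bound this size in terms of the algebraic degree of the curve and its number of pieces. We also leave open the corresponding classification when each uncertainty set has its own radius.
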